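# A One-Separation Proof of the ε-Subdifferential Formula for Convex Suprema

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Hantoute and López expressed the ε-subdifferential of a supremum $f$ of convex functions $f_t$ through finite convex combinations of the data, assuming that the closed hulls satisfy $\bar f=\sup_t\bar f_t$. We give a short proof of their formula at every $x\in\operatorname{dom}f$ and for every $\varepsilon>0$ other than $f(x)-\bar f(x)$. It uses the representation of proper closed convex functions by affine minorants and one separation argument. An example on the real line shows that the formula can fail at the excluded value, although the published statement includes it. We also give a formula valid for all $\varepsilon\ge0$ under the same assumption.

**Keywords** Supremum function · ε-Subdifferential · Affine minorant · Separation theorem

**Mathematics Subject Classification** 46N10 · 52A41 · 90C25

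## 1 Introduction

Describing the subgradients of a supremum in terms of its data is a classical problem of convex analysis. The ε-subdifferential of a maximum of finitely many proper convex functions is a union of approximate subdifferentials of their convex combinations ([1]; see also [9, Corollary 2.8.11]). Correa, Hantoute and López [2] extended this rule to an arbitrary family of convex functions $f_t:X\to\overline{\mathbb R}$, $t\in T$, on a locally convex space $X$. The functions need be neither proper nor lower semi-continuous (lsc), but $f:=\sup_{t\in T}f_t$ must satisfy the closure condition of [5],

$$\bar f=\sup_{t\in T}\bar f_t. \tag{1}$$

Their main result, [2, Theorem 12], asserts that for $x\in\operatorname{dom}f$ and $\varepsilon>0$,

$$\partial_\varepsilon f(x)=\operatorname{cl}\Bigg\{\bigcup_{\lambda\in\Delta(T^p)}\partial_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_D)(x)\Bigg\}. \tag{2}$$

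Here $f_\lambda$ runs over the finite convex combinations of those $f_t$ whose closed hull is proper, and $D$ is the intersection of the closures of the domains of the others.

This statement needs one correction: (2) can be false when $\varepsilon=f(x)-\bar f(x)$ (Example 1). We prove it in every other case (Theorem 3), with no further assumption on the space, the index set or the functions. In particular, no $\varepsilon>0$ is excluded when $f$ is lsc at $x$. Corollary 4 gives a substitute that also covers the exceptional value.

The proof in [2] passes from support functions to affine families, then to concave-like families, and finally to general ones. It relies on a chain rule from [6] and on an inner approximation of the ε-subdifferential.

The shortest earlier route that we know is through a result of Pérez-Aros [7, Proposition 3.1], which is related to that of Hantoute and Svensson [4, Theorem 2]. It yields the valid part of (2) once the functions with improper closed hull have been replaced by $\mathrm I_D$. That argument has three stages. Moreau's theorem on $X^*$ first identifies $f^*$ with the closed convex hull of $\inf_t f_t^*$. A lemma on sublevel sets of closed hulls [6, Lemma 1.1] is then applied. Finally, the convex hull is written out and converted into approximate subgradients.

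Our proof dispenses with these stages, and uses no calculus rule or minimax theorem. We let the error parameter in the union in (2) vary, which produces a convex set $G\subset X^*\times\mathbb R$. If (2) failed, $G$ would miss an open half-cylinder $V\times\,]-\infty,\varepsilon[$, and separating the two sets gives a contradiction.

The ingredients are classical. Up to an affine change of variables, $G$ is a union of epigraphs of conjugates, as used in [7]. The treatment of improper functions is that of [2, (25)]. The use of a strictly feasible point after a separation is familiar from the Lagrange multiplier rule under Slater's condition.

Section 2 fixes the notation and states the textbook facts we need. Section 3 describes $G$, and Section 4 contains the main theorem, the counterexample and the formula for all $\varepsilon\geq 0$.

## 2 Preliminaries

Throughout, $X$ is a real locally convex space with origin $\theta$, and its dual $X^*$ carries the $w^*$-topology. Every continuous linear form on $X^*\times\mathbb R$ can therefore be written as $(y^*,\delta)\mapsto\langle y^*,v\rangle-\alpha\delta$ with $(v,\alpha)\in X\times\mathbb R$.

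A function $g:X\to\overline{\mathbb R}:=[-\infty,+\infty]$ is convex if its epigraph is convex. Its domain is $\operatorname{dom}g:=\{y:g(y)<+\infty\}$, and it is proper if $\operatorname{dom}g\ne\emptyset$ and $g>-\infty$. The closed hull $\bar g$ is the greatest lsc minorant of $g$, and is convex when $g$ is. We write $\Gamma_0(X)$ for the set of proper lsc convex functions. The indicator $\mathrm I_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

For $\varepsilon\in\mathbb R$ and $g(x)\in\mathbb R$,

$$\partial_\varepsilon g(x):=\{x^*\in X^*:\ g(x)-\varepsilon+\langle x^*,y-x\rangle\le g(y)\ \text{ for all }y\in X\}.$$

This set is closed, and is empty if $\varepsilon<0$. As usual, $\partial_\varepsilon g(x):=\emptyset$ when $g(x)\notin\mathbb R$. We read $g(x)-\bar g(x)$ as $+\infty$ when $\bar g(x)=-\infty$.

We use three standard facts.

**(A)** Every function in $\Gamma_0(X)$ is the supremum of its continuous affine minorants ([3, Chapter I, Proposition 3.1]).

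**(B)** If $G$ and $W$ are disjoint nonempty convex subsets of a real topological vector space and $W$ is open, then some continuous linear form $\ell$ satisfies $\ell(p)<\ell(w)$ for all $p\in G$ and $w\in W$ ([8, Theorem 3.4(a)]).

**(C)** If $g$ is convex and $\bar g$ is improper, then $\bar g=-\infty$ on $\operatorname{cl}(\operatorname{dom}g)$.

To check (C), let $y\in\operatorname{dom}g$. Then $\bar g(y)<+\infty$, so $\bar g(y_0)=-\infty$ for some $y_0$. By convexity, the closed set $\{\bar g=-\infty\}$ contains $y+\tau(y_0-y)$ for $0<\tau\le1$. Hence it contains $y$, and therefore all of $\operatorname{cl}(\operatorname{dom}g)$.

## 3 Affine Minorants of Convex Combinations

Let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be convex functions with supremum $f$. In the notation of [2], put

$$T^p:=\{t\in T:\bar f_t\in\Gamma_0(X)\},\qquad D:=\bigcap_{t\in T\setminus T^p}\operatorname{cl}(\operatorname{dom}f_t),$$

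with $D=X$ if $T^p=T$. Let $\Delta(T^p)$ be the set of finitely supported maps $\lambda:T^p\to[0,1]$ with $\sum_t\lambda_t=1$, and let $f_\lambda:=\sum_{\lambda_t>0}\lambda_tf_t$. The set $D$ is closed and convex. It contains $\operatorname{dom}f$, so

$$-\infty<f_\lambda+\mathrm I_D\le f\quad\text{for all }\lambda\in\Delta(T^p). \tag{3}$$

Fix $x$ with $f(x)\in\mathbb R$, and define

$$S_\delta:=\bigcup_{\lambda\in\Delta(T^p)}\partial_{\delta+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_D)(x),\qquad G:=\{(y^*,\delta)\in X^*\times\mathbb R:\ y^*\in S_\delta\}.$$

Thus (2) says that $\partial_\varepsilon f(x)=\operatorname{cl}S_\varepsilon$. By (3), $f_\lambda(x)$ is finite, and it cancels from the subgradient inequality. So $y^*\in S_\delta$ if and only if, for some $\lambda\in\Delta(T^p)$,

$$f(x)-\delta+\langle y^*,\cdot-x\rangle\le f_\lambda+\mathrm I_D. \tag{4}$$

In particular, $S_\delta$ increases with $\delta$.

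**Lemma 1** *The set $G$ is convex, and $S_\delta\subset\partial_\delta f(x)$ for all $\delta\in\mathbb R$. In particular, $\delta\ge0$ whenever $(y^*,\delta)\in G$.*

*Proof* A convex combination of two inequalities of the form (4) is again of that form, because $\tau f_\lambda+(1-\tau)f_\mu=f_{\tau\lambda+(1-\tau)\mu}$ for $0<\tau<1$. The inclusion follows from (3) and (4). □

**Lemma 2** *If (1) holds and $\bar f(x)>-\infty$, then*

$$\bar f(x+u)-f(x)\le\sup_{(y^*,\delta)\in G}\{\langle y^*,u\rangle-\delta\}\quad\text{for all }u\in X.$$

*Proof* By (1) and (C), $\bar f=\sup_{t\in T^p}\bar f_t$ on $D$. Evaluating at $x$ shows that $T^p\neq\emptyset$, so $\bar f\le\sup_{t\in T^p}(\bar f_t+\mathrm I_D)$ on all of $X$. For $t\in T^p$, the function $\bar f_t+\mathrm I_D$ is finite at $x$ and belongs to $\Gamma_0(X)$. By (A), it is the supremum of its continuous affine minorants. Each of these can be written as $f(x)-\delta+\langle y^*,\cdot-x\rangle$ and satisfies (4) with $f_\lambda=f_t$, so that $(y^*,\delta)\in G$. Evaluating them at $x+u$ gives the claim. □

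## 4 Epsilon-Subdifferential of the Supremum

We can now prove the main result.

**Theorem 3** *Let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be convex functions whose supremum $f$ satisfies (1). Then (2) holds for every $x\in\operatorname{dom}f$ and every $\varepsilon>0$ with $\varepsilon\ne f(x)-\bar f(x)$.*

*Proof* If $f(x)=-\infty$, then $T^p=\emptyset$ and both sides of (2) are empty. So let $f(x)\in\mathbb R$. Lemma 1 gives $\operatorname{cl}S_\varepsilon\subset\partial_\varepsilon f(x)$.

Conversely, let $x^*\in\partial_\varepsilon f(x)$. The continuous function $f(x)-\varepsilon+\langle x^*,\cdot-x\rangle$ minorizes $f$, and hence $\bar f$. Thus Lemma 2 applies, and

$$\langle x^*,u\rangle-\varepsilon\le\bar f(x+u)-f(x)\le\sup_{(y^*,\delta)\in G}\{\langle y^*,u\rangle-\delta\}\quad\text{for all }u\in X. \tag{5}$$

At $u=\theta$ the first inequality is strict, by the assumption on $\varepsilon$. So $G$ contains a point $(y_0^*,\delta_0)$ with $\delta_0<\varepsilon$.

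Suppose that some open convex neighborhood $V$ of $x^*$ misses $S_\varepsilon$. Since $S_\delta$ increases with $\delta$, the open convex set $V\times\,]-\infty,\varepsilon[$ misses $G$. By (B), there is $(v,\alpha)\in X\times\mathbb R$ such that

$$\langle y^*,v\rangle-\alpha\delta<\langle z^*,v\rangle-\alpha s\quad\text{for all }(y^*,\delta)\in G,\ z^*\in V,\ s<\varepsilon. \tag{6}$$

Letting $s\to-\infty$ shows that $\alpha\ge0$. For $\beta>\alpha$, put $u=v/\beta$ in (5) and multiply by $\beta$. Using $\delta\ge0$ on $G$, and then (6), we get

$$\langle x^*,v\rangle-\beta\varepsilon\le\sup_{(y^*,\delta)\in G}\{\langle y^*,v\rangle-\beta\delta\}\le\langle z^*,v\rangle-\alpha s\quad\text{for all }z^*\in V,\ s<\varepsilon.$$

As $\beta\downarrow\alpha$ and $s\uparrow\varepsilon$, this becomes $\langle x^*,v\rangle\le\langle z^*,v\rangle$ for all $z^*\in V$. A linear form with a local minimum is zero, so $\langle\cdot,v\rangle\equiv0$. But then (6), taken at $(y_0^*,\delta_0)$ with $s=\delta_0$, reads $-\alpha\delta_0<-\alpha\delta_0$. This contradiction shows that $x^*\in\operatorname{cl}S_\varepsilon$. □

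The next example shows that the restriction on $\varepsilon$ cannot be dropped, even when both sides of (2) are nonempty.

*Example 1* Define a convex function $h$ on $X=\mathbb R$ by

$$h(y):=\begin{cases}+\infty,&y<0,\\ 1,&y=0,\\ 0,&y>0.\end{cases}$$

Let $T:=\{0,1,2,\dots\}$, $f_0(y):=h(y)-y$, and $f_n:=h-1/n$ for $n\ge1$. Then $f=h$ and $\bar f=\mathrm I_{[0,+\infty[}=\sup_{n\in T}\bar f_n$, so (1) holds. Moreover, $T^p=T$ and $D=\mathbb R$.

Take $x=0$ and $\varepsilon=1=f(0)-\bar f(0)$. For $\delta=1$ and $y>0$, inequality (4) reads

$$y^*y\le-\lambda_0y-\sum_{n\ge1}\lambda_n/n.$$

Letting $y\downarrow0$ forces $\lambda_0=1$, and (4) then holds exactly when $y^*\le-1$. Therefore

$$\operatorname{cl}S_1=\,]-\infty,-1]\ \subsetneq\ ]-\infty,0]=\partial_1f(0).$$

The argument in [2] misses this case because it applies the formula for lsc data with the parameter $\varepsilon+\bar f(x)-f(x)$, which must be positive and is zero here. The exceptional value is already excluded in [2, Corollary 9] and [7, Proposition 3.1, formula (5)].

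*Remark 1* Suppose that $\{f_t:t\in T^p\}$ is concave-like in the sense of [2], that is, each $f_\lambda$ is majorized by some $f_t$ with $t\in T^p$. By (4), the union defining $S_\varepsilon$ is then unchanged if only the functions $f_t$, $t\in T^p$, are used. Hence Theorem 3 also gives formula (21) of [2, Theorem 7] for $\varepsilon\ne f(x)-\bar f(x)$. The restriction is needed there too, since the family in Example 1 is concave-like.

An intersection of the kind used in [4, 7] covers all parameters, including zero and the exceptional value.

**Corollary 4** *Let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be convex functions whose supremum $f$ satisfies (1). Then, for every $x\in\operatorname{dom}f$ and every $\varepsilon\ge0$,*

$$\partial_\varepsilon f(x)=\bigcap_{\delta>\varepsilon}\operatorname{cl}\Bigg\{\bigcup_{\lambda\in\Delta(T^p)}\partial_{\delta+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_D)(x)\Bigg\}.$$

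*Proof* Both sides are empty if $f(x)=-\infty$. Otherwise, the sets $\partial_\delta f(x)$ and $\operatorname{cl}S_\delta$ increase with $\delta$, and by Theorem 3 they coincide for all but at most one $\delta>\varepsilon$. So their intersections over $\delta>\varepsilon$ agree, and $\bigcap_{\delta>\varepsilon}\partial_\delta f(x)=\partial_\varepsilon f(x)$ by definition. □

## References

1. Combari, C., Laghdir, M., Thibault, L.: Sous-différentiels de fonctions convexes composées. Ann. Sci. Math. Québec **18** (1994)
2. Correa, R., Hantoute, A., López, M.A.: Conjugation-based approach to the ε-subdifferential of convex suprema. Set-Valued Var. Anal. **32**, Article 8 (2024)
3. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
4. Hantoute, A., Svensson, A.: A general representation of δ-normal sets to sublevels of convex functions. Set-Valued Var. Anal. **25**, 651–678 (2017). Numbering as in arXiv:1710.10187
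5. Hantoute, A., López, M.A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J. Optim. **19**, 863–882 (2008)
6. Hiriart-Urruty, J.-B., Moussaoui, M., Seeger, A., Volle, M.: Subdifferential calculus without qualification conditions, using approximate subdifferentials: a survey. Nonlinear Anal. **24**, 1727–1754 (1995)
7. Pérez-Aros, P.: Formulae for the conjugate and the subdifferential of the supremum function. J. Optim. Theory Appl. **180**, 397–427 (2019). Numbering as in arXiv:1712.09318
8. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
9. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
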